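\documentclass{llncs}

\usepackage{amsmath,amssymb,latexsym,stmaryrd}

\def\set#1{\{#1\}}
\def\nats{\mathbb{N}}
\def\integers{\mathbb{Z}}
\def\yd#1{\llbracket #1\rrbracket}
\def\id{\mathrm{id}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Bounded Underapproximations\\ that Preserve Linear Spans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Every context-free language $L$ has a bounded subset
$L'=L\cap w_1^*\cdots w_k^*$ with the same Parikh image, and Ganty, Majumdar
and Monmege showed how to construct one. We prove that this is the commutative
case of a theorem about polynomial identities. Given a multiple context-free
language $L$ and a degree $d$, we construct a bounded $L'\subseteq L$ with the
following property. Under every morphism into a ring that satisfies a monic
multilinear identity of degree $d$, the value of a word of $L$ is an integer
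combination of the values of words of $L'$ having the same Parikh image. This
covers matrices of order at most $d/2$ over any commutative ring, and it
contains the qualitative form of Shirshov's height theorem as the case
$L=\Sigma^*$. The assumption of an identity is necessary.

For a non-deleting grammar of size $g$, the words $w_i$ have total length
$2^{O(g)}$ when $d$ and the dimension of the grammar are fixed, and in every
dimension when only the Parikh image is to be kept. This is optimal up to the
constant in the exponent when the alphabet is part of the input. As an
application, a single bounded underapproximation of a recursive affine program
detects the failure of any polynomial equality assertion up to a given degree,
under any constraint on how often each instruction is executed.
\end{abstract}

\section{Introduction}

An underapproximation of a program keeps some of its execution paths and
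discards the others. It is useful if the remaining paths are simple enough to
analyze and still exhibit the errors of the program. \emph{Bounded languages}
\cite{GS}, the subsets of languages $w_1^*\cdots w_k^*$, meet the first
requirement well. Ganty, Majumdar and Monmege \cite[Th.~1]{GMM} addressed the
second by constructing, for each context-free language $L$, a bounded
context-free $L'\subseteq L$ that contains a permutation of every word of $L$.

Such a subset loses nothing when instructions commute. Otherwise it may lose
all the errors. Let $a$ be the instruction $x:=x+y$, let $b$ be $y:=y+1$, and
start from $x=y=0$. The language $a^*b^*$ contains a permutation of every word
of $\set{a,b}^*$. The assertion $x=0$ holds after each of its words, but it
fails after $ba$.

We show that commutativity can be replaced by any polynomial identity. Suppose
the letters are interpreted in an algebra $A$, for instance as matrices. We
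cannot ask a bounded subset to take all the values taken by $L$, because
$\set{a,b}^*$ embeds in the $2\times2$ integer matrices. We ask instead that,
for each Parikh vector separately, its values have the same \emph{linear span}.
This is what is needed to check linear assertions and, through a standard
lifting, polynomial ones. The paper makes three contributions.

\smallskip\noindent
{\bf Bounded subsets with the same spans.}
From a multiple context-free grammar and a number $d$ we compute one bounded
subset that preserves these spans for all interpretations in all algebras
satisfying a monic multilinear identity of degree $d$ (Th.~\ref{th:main}).
The theorem of \cite{GMM} is the case of a context-free grammar and a
commutative algebra. For a context-free grammar of size $g$ our bounded
expression has size $2^{O(gd^4\log d)}$. For the Parikh image alone it has size
$2^{O(g)}$, for non-deleting multiple context-free grammars of any dimension.

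\smallskip\noindent
{\bf Limits of the construction.}
We prove a converse: if one bounded subset of $\set{a,b}^*$ preserves the spans
for all interpretations in $A$, then $A$ satisfies an identity. We also prove
a lower bound $2^{\Omega(gd)}$ on the size of the expression, and
$2^{\Omega(g)}$ for the Parikh image alone, over alphabets that grow with $g$
(Th.~\ref{th:optimal}). Thus the class of algebras is the largest possible.
For context-free grammars the exponent has the right dependence on $g$, while
a polynomial gap in $d$ remains.

\smallskip\noindent
{\bf Assertion checking for affine programs.}
Consider a recursive program with affine assignments and nondeterministic
branching, and a polynomial equality asserted at its exit. We obtain a bounded
set of paths that contains a violating permutation of every violating path.
The set depends only on the control flow, the number of program variables and
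the degree of the assertion. Under a semilinear constraint on instruction
counts, it can be reduced to a computable finite set of tests.

\smallskip\noindent
{\bf Related Work.}
The existence of bounded subsets with the same Parikh image is due, for
context-free languages, to Latteux and Leguy \cite{LL79} and Blattner and
Latteux \cite{BL81}. The explicit construction and its use in verification are
from \cite{GMM}. Latteux and Terlutte \cite{LT86} proved the same property for
ET0L languages of finite index. Both classes consist of multiple context-free
languages. Singly exponential descriptions of the Parikh image of a
context-free grammar, by semilinear sets or by automata, appear in
\cite{KT10,EGKL11}. These descriptions are not required to be sublanguages of
$L$.

Shirshov's height theorem \cite{Shirshov} implies that a finitely generated
algebra with a polynomial identity is spanned by a bounded set of words in its
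generators. Restivo and Reutenauer \cite{RR83} brought this theorem into
language theory and used it to find bounded subsets with the same Parikh image
in supports of rational series. That work is the closest to ours in spirit.
Shirshov's argument permutes factors of a word, which in general leads out of
a given context-free language. We therefore permute parts of derivation trees.

Several of our tools are borrowed. Lemma~\ref{lem:latyshev} is Latyshev's
proof \cite{Latyshev} of Regev's codimension bound \cite{Regev}.
Proposition~\ref{prop:exchange} adapts to grammars the known passage from this
bound to \emph{sparse identities}; see \cite{BR14} for such identities and
their use. That they limit the number of long branches of a tree is the ``few
long branches'' lemma recorded in \cite[Lem.~2.2]{BBRY}, of which
Lem.~\ref{lem:regions} is a relative. Lemma~\ref{lem:loops} follows Shirshov's
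lexicographic reduction, and Lem.~\ref{lem:plain} is a finite form of the
Morse--Hedlund argument (cf.~\cite{deLuca}). What we add is a single order on
derivation trees that supports the permutation both of subtrees and of nested
contexts, together with a singly exponential description of the trees that
neither operation can reduce.

\section{Preliminaries}

Let $\Sigma$ be a finite alphabet. Following \cite{GMM}, we call
$B=w_1^*\cdots w_k^*$ an \emph{elementary bounded language}. We take the $w_i$
to be non-empty, and the \emph{size} of $B$ is $\sum_i|w_i|$. The \emph{Parikh
image} $\Pi(w)\in\nats^\Sigma$ counts the occurrences of each letter in $w$.
We write $S_N$ for the group of permutations of $\set{1,\dots,N}$.

\smallskip\noindent
{\bf Algebras.}
Throughout, $K$ is a field or $\integers$. An \emph{algebra} is an associative
$K$-algebra with unit, so every ring is an algebra with $K=\integers$. An
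algebra $A$ \emph{satisfies an identity of degree} $d\geq2$ if there are
$\gamma_\sigma\in K$ such that
\begin{equation}\label{eq:identity}
x_1x_2\cdots x_d=\sum_{\sigma\in S_d\setminus\set{\id}}
\gamma_\sigma\,x_{\sigma(1)}x_{\sigma(2)}\cdots x_{\sigma(d)}
\qquad\text{for all }x_1,\dots,x_d\in A\enspace.
\end{equation}
Over a field, every non-zero polynomial identity can be linearized to this
monic multilinear form. Commutativity is an identity of degree $2$. By the
Amitsur--Levitzki theorem \cite{AL50}, the ring $M_D(R)$ of $D\times D$
matrices over a commutative ring $R$ satisfies \eqref{eq:identity} with $d=2D$
and $\gamma_\sigma=-\mathrm{sgn}(\sigma)$. A \emph{morphism}
$\varphi\colon\Sigma^*\to A$ is a morphism into the multiplicative monoid of
$A$.

\begin{definition}
A subset $L'$ of $L\subseteq\Sigma^*$ \emph{spans $L$ in $A$} if, for every
morphism $\varphi\colon\Sigma^*\to A$ and every $w\in L$,
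\[\varphi(w)\in\Span_K\set{\varphi(w')\mid w'\in L',\ \Pi(w')=\Pi(w)}\enspace.\]
\end{definition}
If $A\neq0$, the morphism with constant value $1$ shows that this implies
$\Pi(L')=\Pi(L)$. For commutative $A\neq 0$ the two conditions are equivalent.

\smallskip\noindent
{\bf Multiple Context-free Languages.}
A \emph{grammar} $G=(\mathcal{X},\Sigma,\delta,X_0)$ has a finite set
$\mathcal{X}$ of variables, each with a dimension $\dim X\geq1$, an initial
variable $X_0$ of dimension $1$, and a finite non-empty set $\delta$ of
productions. A production $p$ consists of a \emph{head} $X\in\mathcal{X}$, a
list of \emph{arguments} $Y_1,\dots,Y_k\in\mathcal{X}$, and a tuple of $\dim X$
words over $\Sigma$ and the \emph{placeholders} $z_{ij}$, where $1\leq i\leq k$
and $1\leq j\leq\dim Y_i$. Each placeholder occurs exactly once in the tuple.
We call $k_p=k\geq0$ the \emph{rank} of $p$, and we write $n_p$ for the total
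length of its tuple. The \emph{dimension} and the \emph{size} of $G$ are
\[r=\max_{X}\dim X\qquad\text{and}\qquad
g=\sum_X\dim X+\sum_p(1+k_p+n_p)\geq2\enspace.\]
These are the non-deleting multiple context-free grammars, and they generate
all multiple context-free languages \cite{SMFK}. Context-free grammars are the
case $r=1$.

\smallskip\noindent
{\bf Trees and Contexts.}
A \emph{tree of sort $X$} is an expression $p(t_1,\dots,t_k)$, where $p$ has
head $X$ and arguments $Y_1,\dots,Y_k$, and $t_i$ is a tree of sort $Y_i$. Its
\emph{yield} is the tuple of $p$ with each $z_{ij}$ replaced by the $j$-th
component of the yield of $t_i$. We write $\yd{t}$ for the yield of $t$. The
language of $G$ is the set of yields of the trees of sort $X_0$.

A \emph{context} is a tree in which one subtree has been replaced by a
\emph{hole} of the same sort. The bare hole is the \emph{empty} context. The
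yield of a context is computed by giving the hole, of sort $Y$, the tuple of
placeholders $(z_1,\dots,z_{\dim Y})$. Trees and contexts are called
\emph{terms}. The size $|t|$ of a term is its number of nodes, the hole
excluded. We write $ut$ for the result of plugging the term $t$ into the hole
of $u$. A \emph{loop} is a context whose root and hole have the same sort.

A \emph{step} is a context whose hole is a child of the root. The subtrees at
the other children are its \emph{side trees}. Every context is uniquely a
product of steps. We thus treat contexts as words whose letters are steps, and
speak of their prefixes, suffixes and factors.

\smallskip\noindent
{\bf Proof Plan.}
We prove two theorems.

\begin{theorem}\label{th:main}
Let $L$ be given by a non-deleting multiple context-free grammar of size $g$
and dimension $r$.
\begin{enumerate}
\item[(i)] Given $d\geq2$, one can compute an elementary bounded language $B$
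such that $L\cap B$ spans $L$ in every algebra that satisfies an identity
\eqref{eq:identity} of degree $d$. The size of $B$ is at most $(2N+1)^{45Ng}$,
where $N=6(2r)^rd^{4r}$.
\item[(ii)] One can compute an elementary bounded language $B$ of size at most
$5^{90g}$ such that $\Pi(L\cap B)=\Pi(L)$.
\end{enumerate}
\end{theorem}
Since $B$ is regular, $L\cap B$ is effectively multiple context-free
\cite{SMFK}, and it is context-free if $L$ is. We have not optimized the
constants.

\begin{theorem}\label{th:optimal}
\begin{enumerate}
\item[(i)] If some bounded language spans $\set{a,b}^*$ in an algebra $A$,
then $A$ satisfies an identity \eqref{eq:identity}.
\item[(ii)] For each $n\geq1$ there is a language $L_n$ over $2n+1$ letters,
with a context-free grammar of size $O(n)$, such that the following holds for
every $B=w_1^*\cdots w_k^*$. If $L_n\cap B$ spans $L_n$ in $M_D(K)$, then
$k\geq2^{nD}/D$. In particular, $\Pi(L_n\cap B)=\Pi(L_n)$ implies $k\geq2^n$.
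\end{enumerate}
\end{theorem}

The proof of Th.~\ref{th:main} has a parameter $N\geq2$. In
Sect.~\ref{sec:trees} we call a tree irreducible unless it has $N$ exchangeable
parts all of whose non-trivial rearrangements make it smaller in a suitable
order. We show that the yields of the irreducible trees span $L$ when $N$ is
large enough. In Sect.~\ref{sec:construction} we show that these yields form a
bounded language for every $N$, and we then prove Th.~\ref{th:optimal}.
Section~\ref{sec:applications} turns to weighted automata and programs.

\section{A Spanning Set of Derivation Trees}\label{sec:trees}

Fix a grammar $G$ for $L$ and an integer $N\geq2$.

\subsection{Exchanges}

An \emph{exchange} of a tree $t$ of sort $X_0$ is a decomposition
$t=F[\alpha_1,\dots,\alpha_N]$ of one of the following kinds, for some variable
$X$.
\begin{description}
\item[(T)] The $\alpha_i$ are pairwise disjoint occurrences of subtrees of sort
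$X$, and $F$ is the rest of $t$.
\item[(L)] The $\alpha_i$ are loops of sort $X$, and
$F[\alpha_1,\dots,\alpha_N]=c\,\alpha_1\cdots\alpha_N\,s$ for a context $c$ and
a tree $s$.
\end{description}
For $\sigma\in S_N$ put
$t_\sigma=F[\alpha_{\sigma(1)},\dots,\alpha_{\sigma(N)}]$. This is a tree of
sort $X_0$ that uses each production as often as $t$ does. Hence
$|t_\sigma|=|t|$ and $\Pi(\yd{t_\sigma})=\Pi(\yd{t})$.

An exchange has $N!$ rearrangements, whereas an identity leaves only
exponentially many independent monomials. Call a monomial in $x_1,\dots,x_\ell$
\emph{multilinear} if each $x_i$ occurs exactly once. Call it \emph{good} if,
moreover, its sequence of indices has no decreasing subsequence of length $d$.

\begin{lemma}[\cite{Latyshev}]\label{lem:latyshev}
There are at most $(d-1)^{2\ell}$ good monomials. If $A$ satisfies
\eqref{eq:identity}, then every multilinear monomial is, as a function on
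$A^\ell$, a $K$-linear combination of good ones.
\end{lemma}
\begin{proof}
Color each entry of a good monomial by the length of the longest decreasing
subsequence that ends there. There are at most $d-1$ colors, and the entries of
one color increase. The monomial is therefore determined by the color of each
position and the color of each index.

If a multilinear monomial is not good, cut it just before each entry of a
decreasing subsequence of length $d$, obtaining $v_0v_1\cdots v_d$. Applying
\eqref{eq:identity} to $v_1,\dots,v_d$ expresses it through lexicographically
smaller multilinear monomials. Induction finishes the proof.
\qed
\end{proof}

\begin{proposition}\label{prop:exchange}
Let $N=6(2r)^rd^{4r}$, let $A$ satisfy an identity of degree $d$, and let
$\varphi\colon\Sigma^*\to A$ be a morphism. For every exchange of a tree $t$,
\[\varphi(\yd{t})\in\Span_K\set{\varphi(\yd{t_\sigma})\mid\sigma\neq\id}\enspace.\]
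\end{proposition}
\begin{proof}
Let $t=F[\alpha_1,\dots,\alpha_N]$ and $\rho=\dim X\leq r$. A \emph{filler} is
any tree of sort $X$ in case (T), and any loop of sort $X$ in case (L). The
\emph{shape} of a filler is its yield with the letters of $\Sigma$ erased. In
case (T) there is one shape. In case (L) a shape distributes $\rho$
placeholders among $\rho$ ordered lists, so there are at most
$\rho(\rho+1)\cdots(2\rho-1)\leq(2r)^r$ shapes.

The placeholders cut the components of a yield into possibly empty words over
$\Sigma$, which we call \emph{gaps}. In case (T) a filler has $\rho$ gaps, and
$F$, whose yield has $\rho N$ placeholders, has $\rho N+1$. In case (L) a
filler has $2\rho$ gaps, $c$ has $\rho+1$, and $s$ has $\rho$. In both cases
$F$ and $N$ fillers have together $\ell\leq2rN+2r+1$ gaps. Introduce an
indeterminate for each of them.

Let $\theta=(\theta_1,\dots,\theta_N)$ be a sequence of shapes, and let
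$\beta_i$ be a filler of shape $\theta_i$. Nothing is copied or deleted, so the
yield of $F[\beta_{\sigma(1)},\dots,\beta_{\sigma(N)}]$ is a concatenation of
the $\ell$ gaps, each used once. With $F$ fixed, their order depends only on
$\theta$ and $\sigma$. It is described by a multilinear monomial
$m_{\theta,\sigma}$.

Using Lem.~\ref{lem:latyshev}, choose an expression of each $m_{\theta,\sigma}$
through good monomials. Take unknowns $(\lambda_\sigma)_{\sigma\in S_N}$ and
require, for every $\theta$, that all coefficients of the resulting expression
of $\sum_\sigma\lambda_\sigma m_{\theta,\sigma}$ vanish. Since
$d^{4r+2}\leq N^2\leq2^N$, the number of these homogeneous linear equations is
at most
\[(2r)^{rN}d^{2\ell}\leq(2r)^{rN}d^{4rN}\,2^N=(N/3)^N<N!\enspace.\]
So there is a non-zero solution over $K$. If $K=\integers$, divide it by the
greatest common divisor of its entries. In all cases the $\lambda_\sigma$ then
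generate the unit ideal of $K$, and
\[\sum_{\sigma\in S_N}\lambda_\sigma\,
\varphi\bigl(\yd{F[\beta_{\sigma(1)},\dots,\beta_{\sigma(N)}]}\bigr)=0
\qquad\text{for all fillers }\beta_1,\dots,\beta_N\enspace.\]
For $\tau\in S_N$, the choice $\beta_i=\alpha_{\tau^{-1}(i)}$ gives
$\sum_\sigma\lambda_\sigma\varphi(\yd{t_{\tau^{-1}\sigma}})=0$. Hence
$\lambda_\tau\varphi(\yd{t})$ lies in the required span for every $\tau$. As
$1$ is a $K$-linear combination of the $\lambda_\tau$, so does
$\varphi(\yd{t})$.
\qed
\end{proof}

\subsection{Ordering the Trees}

We want to use Prop.~\ref{prop:exchange} as a terminating rewriting rule. In
the usual prefix notation a loop occupies two separate intervals, one on each
side of its hole, which obstructs lexicographic comparisons. We avoid this by
listing the largest child of each node last.

A \emph{code} of a tree $t=p(t_1,\dots,t_k)$ is any sequence
\[p\ \ (|t_{i_1}|,i_1)\,\kappa_1\ \cdots\ (|t_{i_k}|,i_k)\,\kappa_k\enspace,\]
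where $i_1,\dots,i_k$ is a permutation of $1,\dots,k$ and $\kappa_j$ is a code
of $t_{i_j}$. We call $(|t_{i_j}|,i_j)\,\kappa_j$ a \emph{block}, and say that
its initial pair \emph{announces} the child $i_j$. Every code of $t$ has length
$2|t|-1$ and alternates productions and pairs. A code can be parsed from left
to right. It therefore determines its tree, and it is not a proper prefix of
another code.

Order the productions arbitrarily, and order pairs and codes lexicographically.
Let $\kappa(t)$ be the least code of $t$. It lists the children of each node by
increasing pair, and it contains the least code of each subtree. We say that
the nodes of $t$ are \emph{visited} in the order in which they occur in
$\kappa(t)$. Define
\[t\prec t'\quad\text{iff}\quad
|t|<|t'|,\ \text{ or }\ |t|=|t'|\text{ and }\kappa(t)<\kappa(t')\enspace.\]
This is a well-order. To prove $t\prec t'$ for trees of equal size, it suffices
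to exhibit \emph{some} code of $t$ below $\kappa(t')$. In particular, replacing
a subtree by a $\prec$-smaller tree of the same size and sort makes the whole
tree $\prec$-smaller.

A tree $t$ of sort $X_0$ is \emph{reducible} if it has an exchange with
$t_\sigma\prec t$ for all $\sigma\neq\id$, and \emph{irreducible} otherwise.
Let $I_N\subseteq L$ be the set of yields of the irreducible trees.

\begin{proposition}\label{prop:span}
For every $N\geq2$ we have $\Pi(I_N)=\Pi(L)$. For $N=6(2r)^rd^{4r}$, the
language $I_N$ spans $L$ in every algebra that satisfies an identity of degree
$d$.
\end{proposition}
\begin{proof}
Exchanges preserve the Parikh image of the yield. So the least tree of sort
$X_0$ whose yield has a given Parikh image is irreducible. The second claim
follows by induction along $\prec$, applying Prop.~\ref{prop:exchange} to each
reducible tree.
\qed
\end{proof}

The next two lemmas give a sufficient condition for reducibility for each kind
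of exchange.

\begin{lemma}\label{lem:subtrees}
Suppose a tree $t$ of sort $X_0$ has pairwise disjoint occurrences of subtrees
$s_1\succ s_2\succ\dots\succ s_N$ of one sort, visited in this order. Then $t$
is reducible.
\end{lemma}
\begin{proof}
Call the position of $s_j$ \emph{slot} $j$. Let $\sigma\neq\id$ and let $i$ be
the least index moved by $\sigma$. Then $\sigma$ permutes $\set{i,\dots,N}$ and
$\sigma(i)>i$. Code $t_\sigma$ by using least codes inside the slots, and by
keeping at all other nodes the order of children used in $\kappa(t)$.

Compare this code with $\kappa(t)$ up to and including the pair that announces
slot $i$. A node visited before slot $i$ is either an ancestor of that slot or
has its whole subtree visited before it. In the latter case the subtree is
unchanged. So the two prefixes can differ only in the sizes recorded for slot
$i$ and its ancestors. The slots in the subtree of such a node form an interval
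$\set{a,\dots,b}$ containing $i$, and the recorded size changes by
\[\sum_{j=i}^{b}\bigl(|s_{\sigma(j)}|-|s_j|\bigr)\leq0\enspace,\]
because $|s_i|\geq\dots\geq|s_N|$. If one of these changes is non-zero, the new
code is smaller. Otherwise the prefixes agree and $|s_{\sigma(i)}|=|s_i|$. The
codes then continue with $\kappa(s_{\sigma(i)})<\kappa(s_i)$, which have equal
length. In both cases $t_\sigma\prec t$.
\qed
\end{proof}

For a step $e$, let $\kappa(e)$ consist of its root production followed by the
blocks $(|t_i|,i)\,\kappa(t_i)$ of its side trees, in increasing order of
pairs. This sequence determines $e$. It is not a proper prefix of any
$\kappa(e')$, since the production fixes the number of blocks. We order steps
by comparing these sequences. For contexts, write $u\gg v$ if neither is a
prefix of the other and $u$ has the greater step at the first position where
they differ. The relation $\gg$ is transitive, and it is preserved when $u$ and
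$v$ are extended to the right.

\begin{lemma}\label{lem:loops}
Let $t=c\,u_1\cdots u_N\,s$ have sort $X_0$, where $u_1\gg\dots\gg u_N$ are
loops. Suppose that at each step of $u_1\cdots u_N$ the child in the position
of the hole is the last child visited in $t$. Then $t$ is reducible.
\end{lemma}
\begin{proof}
Let $i$ be the least index moved by $\sigma\neq\id$. Since
$u_i\gg u_{\sigma(i)}$, we can write $t=c'e\,t'$ and $t_\sigma=c'e't''$, where
$e$ is a step of $u_i$ and $e'<e$. The trees $e\,t'$ and $e't''$ have the same
size and sort. By hypothesis $\kappa(e\,t')$ begins with $\kappa(e)$, while
$e't''$ has a code that begins with $\kappa(e')$. So $e't''\prec e\,t'$, and
hence $t_\sigma\prec t$.
\qed
\end{proof}

\section{Constructing a Spanning Bounded Subset}\label{sec:construction}

We now enclose $I_N$ in an elementary bounded language. We show that an
irreducible tree consists of a bounded number of long paths, that each path
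consists of a bounded number of periodic stretches, and that each stretch
contributes a bounded number of powers to the yield. All bounds are expressed
through
\[Q=(2N+1)^{3Ng}\enspace.\]
We often use that $2Ng\leq(2N+1)^{Ng}\leq Q$.

\smallskip\noindent
{\bf Small Terms.}
There can be doubly exponentially many trees of exponential size. To keep the
bounds singly exponential, we count distinct subterms instead of nodes.

A \emph{stock} is a set of terms, other than bare holes, that contains all
subterms of its members except bare holes and has at most $2N$ members of each
sort. A term is \emph{small} if it belongs to a stock. A \emph{witness} is a
set of exactly $N$ trees that is the set of all members of one sort in some
stock.

\begin{lemma}\label{lem:small}
There are at most $Q$ small terms and at most $Q$ witnesses. Every small term
has size at most $Q$.
\end{lemma}
\begin{proof}
In a stock, give the members of each sort distinct numbers from $1$ to $2N$.
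For each production $p$ and each $i\leq2N$, record whether there is a member
with number $i$ and root $p$. If there is, record also the numbers of its
children, using $0$ for a hole. This table determines the stock. Each entry has
at most $1+(2N+1)^{k_p}\leq(2N+1)^{k_p+1}$ values, so there are at most
$(2N+1)^{2Ng}$ stocks. A stock has at most $2Ng$ members. Hence there are at
most $Q$ pairs of a stock and one of its members, and this bounds both counts.

List the members of a stock by increasing size. A member whose root has rank
$k$ has size at most $k+1\leq2^k$ times the maximum of $1$ and the earlier
sizes. Each production is the root of at most $2N$ members, so these ranks sum
to at most $2Ng$. All sizes are thus at most $2^{2Ng}\leq Q$.
\qed
\end{proof}

A \emph{region} of a tree is a set of nodes closed under descendants. It is
\emph{wide} if the subtrees rooted in it include $N$ distinct trees of one
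sort.

\begin{lemma}\label{lem:regions}
An irreducible tree has no sequence of $NQ$ wide regions each of which is
visited entirely before the next.
\end{lemma}
\begin{proof}
The subtrees rooted in a wide region include a witness. Indeed, collect them by
increasing size, and stop as soon as $N$ distinct trees of one sort have been
collected. The result is a stock.

Among $NQ$ wide regions, some $N$ therefore share a witness
$s_1\succ\dots\succ s_N$. Choose an occurrence of $s_j$ in the $j$-th of them.
The regions are disjoint and closed under descendants, so these occurrences are
disjoint, and Lem.~\ref{lem:subtrees} applies.
\qed
\end{proof}

\smallskip\noindent
{\bf Spines.}
Let $t$ be irreducible. A node of $t$ is \emph{large} if its subtree has size
greater than $Q$. A large node is a \emph{junction} if its number of large
children differs from $1$. The other large nodes split into maximal downward
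paths, each ending just above a junction. Such a path, together with the
subtrees at the children that are not large, is a context. We call it a
\emph{spine}.

\begin{lemma}\label{lem:skeleton}
The tree $t$ has fewer than $2NQ$ spines, and at most $2NgQ^2$ of its nodes lie
outside them. Each step of a spine has size at most $gQ$, and the child in the
position of its hole is the last child visited in $t$.
\end{lemma}
\begin{proof}
This is clear if the root is not large. Otherwise the large nodes form a rooted
tree. By Lem.~\ref{lem:small} the subtree of a large node is not small, so it
is a wide region. The large nodes without large children have disjoint
subtrees, so there are fewer than $NQ$ of them by Lem.~\ref{lem:regions}.
Consequently there are fewer than $2NQ$ junctions. Distinct spines end above
distinct junctions.

A large node and the subtrees at its children that are not large have together
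at most $gQ$ nodes. This bounds the size of a step, and also the number of
nodes outside the spines per junction. Finally, in a step of a spine the large
child has a strictly larger subtree than its siblings, so it is visited last.
\qed
\end{proof}

A context is \emph{wide} if the subtrees of its side trees include $N$ distinct
trees of one sort. It is \emph{branching} if it has $N$ non-empty factors of
one sort, none of which is a prefix of another. It is \emph{plain} if it is
neither wide nor branching. Factors of plain contexts are plain.

The subterms of a context are its suffixes and the subtrees of its side trees.
This gives the following observation.
\begin{quote}
$(\ast)$\quad A non-empty context that is not wide and has at most $N$
occurrences of steps of each sort is small.
\end{quote}
Below, $xy^\omega$ stands for $x$ when $y$ is empty.

\begin{lemma}\label{lem:plain}
Every non-empty plain context $f$ has a non-empty prefix $xy$, with fewer than
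$N$ occurrences of steps of each sort, such that $y$ is a possibly empty loop
and $f$ is a prefix of $xy^\omega$.
\end{lemma}
\begin{proof}
Write $f=f_1f_2$, where $f_2$ is the longest suffix, possibly empty, that also
occurs at an earlier position of $f$. Then $f_1$ is not empty. A suffix of $f$
starting inside $f_1$ has no earlier occurrence, so none of these suffixes is a
prefix of another. As $f$ is not branching, $f_1$ has fewer than $N$
occurrences of steps of each sort.

If $f_2$ is empty, let $x=f_1$ and let $y$ be empty. Otherwise write $f_1=xy$,
where an earlier occurrence of $f_2$ starts just after $x$. Then $y$ is not
empty and $f_2$ is a prefix of $yf_2$, hence of $y^\omega$. The context $f_2$
follows $y$ in $f$ and starts with the same step as $y$. So $y$ is a loop.
\qed
\end{proof}

\begin{lemma}\label{lem:spine}
A spine of an irreducible tree has fewer than $2NQ^2$ pairwise disjoint
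occurrences of factors that are not plain.
\end{lemma}
\begin{proof}
Shrink the given occurrences until each is \emph{minimal}, meaning that it is
not plain but all its proper factors are. The side trees of an occurrence form
a region. By Lem.~\ref{lem:skeleton}, the regions of disjoint occurrences are
visited one after another. By Lem.~\ref{lem:regions}, fewer than $NQ$ of the
occurrences are wide.

Let $f$ be minimal and not wide. It is branching, so it has at least two steps.
Write $f=ef'$ with $e$ a step, and let $x,y$ be given by Lem.~\ref{lem:plain}
for $f'$. The prefix $exy$ of $f$ is small by $(\ast)$. Moreover, $f$ is the
shortest prefix of $exy^\omega$ that is not plain. Thus $f$ is determined by
the small term $exy$ and by the number of steps of $y$, which is less than $Q$.
There are at most $Q^2$ such contexts $f$.

We claim that each has at most $N$ disjoint occurrences in the spine. Suppose
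$f$ has $N+1$. Since $f$ is branching, it has factors $f_1\gg\dots\gg f_N$ of
one sort $X$. For $j\leq N$, mark the start of an occurrence of $f_j$ inside
the $j$-th occurrence of $f$. Inside the last one, mark the start of an
occurrence of $f_1$. The factor $u_j$ between marks $j$ and $j+1$ is a loop of
sort $X$ that begins with $f_j$. So $u_1\gg\dots\gg u_N$, and the tree is
reducible by Lem.~\ref{lem:loops} and Lem.~\ref{lem:skeleton}. This proves the
claim.

The total is therefore less than $NQ+NQ^2\leq2NQ^2$.
\qed
\end{proof}

\begin{proposition}\label{prop:structure}
In every irreducible tree, all but at most $Q^7$ nodes are covered by at most
$Q^7$ pairwise disjoint occurrences of powers of small loops.
\end{proposition}
\begin{proof}
From a spine, repeatedly cut off the shortest prefix that is not plain, until
the remainder is plain. By Lem.~\ref{lem:spine} this gives at most $2NQ^2$
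pieces. Each is a plain context followed by at most one step.

By Lem.~\ref{lem:plain} and $(\ast)$, a non-empty plain context has the form
$xy^jy'$, where $xy$ is small and $y'$ is a prefix of the loop $y$. Then $y$ is
empty or small, and $|x|+|y'|\leq Q$. So each piece consists of at most one
power of a small loop and at most $(g+1)Q$ further nodes.

By Lem.~\ref{lem:skeleton} there are at most $4N^2Q^3\leq Q^7$ pieces in the
tree. Since $4N^2(g+1)\leq(2Ng)^2\leq Q^2$, the number of uncovered nodes is at
most
\[4N^2(g+1)Q^4+2NgQ^2\leq Q^6+Q^3\leq Q^7\enspace.\]
This is the required bound.
\qed
\end{proof}

\smallskip\noindent
{\bf Powers of a Loop.}
In a context-free grammar, the $q$-th power of a loop has a yield of the form
$u^qz_1v^q$. In higher dimension a loop may move and merge components. We first
pass to a power in which this movement has stabilized.

Let $y$ be a small loop whose sort has dimension $\rho$. Define a map $\pi_y$
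from $\set{1,\dots,\rho}$ to itself by $\pi_y(i)=j$ if $z_i$ occurs in the
$j$-th component of $\yd{y}$. Then $\pi_{y^k}=\pi_y^k$. Let $m$ be $\rho$ times
the product of the lengths of the cycles of $\pi_y$. The map $\pi_y^m$ is
idempotent, and $m\leq\rho2^\rho\leq4^g\leq Q$.

Write $\yd{y^m}=(\beta_1,\dots,\beta_\rho)$. Let $J$ be the image of $\pi_y^m$,
which is also its set of fixed points. For $j\notin J$ we have
$\beta_j\in\Sigma^*$. For $j\in J$ we have $\beta_j=\xi_jz_j\zeta_j$, where
$\xi_j$ and $\zeta_j$ contain only placeholders $z_i$ with $i\notin J$.
Replacing each of these by $\beta_i$ gives words
$\bar\xi_j,\bar\zeta_j\in\Sigma^*$, which we call the \emph{periods} of $y$.

\begin{lemma}\label{lem:power}
The periods of a small loop $y$ have total length at most $gQ^2$. If $y^k$
occurs in a tree $t$ of sort $X_0$, then the letters of $\yd{t}$ produced by
this occurrence form at most $2g$ factors that are powers of periods of $y$,
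and at most $2gQ^2$ further letters.
\end{lemma}
\begin{proof}
A node produces at most $g$ letters, and each letter of $\yd{y^m}$ appears
exactly once among the periods. Their total length is thus at most
$gm|y|\leq gQ^2$.

Using $y^{m(q+2)}=y^my^{m(q+1)}$, induction on $q\geq0$ shows that the $j$-th
component of $\yd{y^{m(q+1)}}$ is
\[\bar\xi_j^{\,q}\,\beta_j\,\bar\zeta_j^{\,q}\quad\text{if }j\in J,
\qquad\qquad\beta_j\quad\text{if }j\notin J\enspace.\]
The displayed powers contain no placeholder, so they remain factors of the
yield of any tree of sort $X_0$ containing $y^{m(q+1)}$. If $k\geq m$, write
$k=m(q+1)+k'$ with $0\leq k'<m$. We obtain at most $2\rho\leq2g$ powers of
periods and at most $g(m+k')|y|\leq2gQ^2$ further letters. If $k<m$, the whole
occurrence produces at most $gQ^2$ letters.
\qed
\end{proof}

\smallskip\noindent
{\bf The Bounded Language.}
Let $v_1,\dots,v_s$ list the letters occurring in $G$ and the non-empty periods
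of all small loops. This list is computable, because the stocks can be
enumerated. Define
\[B_N=(v_1^*\cdots v_s^*)^{Q^{11}}\enspace.\]

\begin{proof}[of Th.~\ref{th:main}]
By Prop.~\ref{prop:structure} and Lem.~\ref{lem:power}, each word of $I_N$ is a
concatenation of at most
\[Q^7(2g+2gQ^2)+gQ^7\leq5gQ^9\leq Q^{11}\]
factors, each of which is a letter or a power of a period. Hence
$I_N\subseteq L\cap B_N$. By Lem.~\ref{lem:small} and Lem.~\ref{lem:power}, the
size of $B_N$ is at most
\[Q^{11}(g+Q\cdot gQ^2)\leq Q^{15}=(2N+1)^{45Ng}\enspace.\]
Proposition~\ref{prop:span} now gives (i) with $N=6(2r)^rd^{4r}$, and (ii) with
$N=2$.
\qed
\end{proof}

\subsection{Optimality}

\begin{proof}[of Th.~\ref{th:optimal}]
(i) Let the bounded language $L'$ span $\set{a,b}^*$ in $A$. It has only
polynomially many words of each length, so it misses a word $v_0$ of length at
least $2$. Let $v_1,\dots,v_k$, with $k\geq0$, be the words of $L'$ whose Parikh
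image is $\Pi(v_0)$. Consider the non-commutative polynomial
\[P(a,b)=\sum_\sigma\mathrm{sgn}(\sigma)\,v_{\sigma(0)}\cdots v_{\sigma(k)}\enspace,\]
where $\sigma$ ranges over the permutations of $\set{0,\dots,k}$. This
expression is multilinear and alternating in $v_0,\dots,v_k$. Under every
morphism into $A$, the value of $v_0$ is a linear combination of the values of
$v_1,\dots,v_k$. So $P$ vanishes on $A^2$.

The $v_l$ are distinct words of equal length, so the monomials of $P$ are
distinct. They share a Parikh image $(i,j)$. Let $d=i+j$. For
$U\subseteq\set{1,\dots,d}$, substitute $\sum_{l\in U,\,l\leq i}x_l$ for $a$
and $\sum_{l\in U,\,l>i}x_l$ for $b$, and add up the results with signs
$(-1)^{d-|U|}$. By inclusion and exclusion, exactly the monomials that involve
all of $x_1,\dots,x_d$ remain. They are multilinear. Each comes from a single
monomial of $P$ and has coefficient $\pm1$. After renaming the indeterminates,
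we obtain an identity \eqref{eq:identity}.

\smallskip
(ii) Let $L_n=C^*$, where $C=\set{a_1,b_1}\cdots\set{a_n,b_n}\#$. This language
has a right-linear grammar of size $O(n)$. Fix $u=c_0\cdots c_{D-1}$ with all
$c_i\in C$, and index rows and columns by $\integers/D\integers$. Let
$\varphi(\#)$ have ones at the positions $(i,i+1)$ and zeros elsewhere. For any
other letter, let its image be the diagonal matrix whose $i$-th entry is $1$ if
the letter occurs in $c_i$, and $0$ otherwise.

A word of $L_n$ with Parikh image $\Pi(u^q)$ lies in $C^{qD}$. The entry $(0,0)$
of its value is $1$ if the word is $u^q$, and $0$ otherwise. If $L_n\cap B$
spans $L_n$, it follows that $u^q\in B$ for all $q$. So, for some $j$,
arbitrarily high powers of $w_j$ are factors of $u^\omega$. The word $u^\omega$
has finitely many suffixes, so one of them is $w_j^\omega$. Then $u$ is the
factor of $w_j^\omega$ of length $(n+1)D$ that follows one of the first $D$
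occurrences of $\#$. Each $j$ thus serves at most $D$ of the $2^{nD}$ words
$u$, and $k\geq2^{nD}/D$. The statement on Parikh images is the case $D=1$.
\qed
\end{proof}

\begin{remark}
Even part (ii) of Th.~\ref{th:main} fails if productions may copy a
placeholder. Iterating $(z_1,z_2)\mapsto(z_1,z_1z_2)$ from the pairs
$(a^nb,\varepsilon)$ and then concatenating the components generates
$\set{(a^nb)^q\mid n,q\geq1}$. The words of this language have distinct Parikh
images. It is not bounded since, by the argument above, each $n$ would need its
own $w_j$.
\end{remark}

\section{Applications}\label{sec:applications}

We describe a class of properties for which the bounded underapproximation is
exact. We do so first for weighted automata and then for programs.

\subsection{Weighted Automata}

A \emph{weighted automaton} with $D$ states over a commutative ring $R$
consists of a row vector $\iota$, a morphism
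$\varphi\colon\Sigma^*\to M_D(R)$ and a column vector $\eta$. It computes
$f(w)=\iota\,\varphi(w)\,\eta$, and its \emph{support} is
$\supp f=\set{w\mid f(w)\neq0}$.

\begin{corollary}\label{cor:support}
Let $L$ be multiple context-free, and let $B$ be given by Th.~\ref{th:main}(i)
for $d=2D$. For every weighted automaton $f$ with $D$ states over a commutative
ring,
\[\Pi(L\cap B\cap\supp f)=\Pi(L\cap\supp f)\enspace.\]
\end{corollary}
\begin{proof}
Apply the theorem to the ring $M_D(R)$. For $w\in L$, the value $f(w)$ is an
integer combination of values $f(w')$ with $w'\in L\cap B$ and
$\Pi(w')=\Pi(w)$. If $f(w)\neq0$, one of them is non-zero.
\qed
\end{proof}

The corollary treats each Parikh vector separately. The same $B$ therefore
works after $L$ is intersected with $\Pi^{-1}(S)$, for an arbitrary set
$S\subseteq\nats^\Sigma$. We can go further when $S$ is \emph{semilinear}, that
is, a finite union of sets $c+\nats p_1+\dots+\nats p_h$.

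\begin{proposition}\label{prop:tests}
Given a multiple context-free language $L$, a semilinear set $S$ and a number
$D$, one can compute a finite set $T\subseteq L\cap\Pi^{-1}(S)$ with the
following property. Every weighted automaton with $D$ states over a commutative
ring that vanishes on $T$ vanishes on $L\cap\Pi^{-1}(S)$.
\end{proposition}
\begin{proof}
Let $B=w_1^*\cdots w_k^*$ be as in Cor.~\ref{cor:support}. For $x\in\nats^k$
put $w(x)=w_1^{x_1}\cdots w_k^{x_k}$. Multiple context-free languages are
effectively closed under inverse morphisms and intersection with regular
languages, and their Parikh images are effectively semilinear \cite{SMFK}.
Since $\Pi(w(x))$ is linear in $x$, the set
\[E=\set{x\in\nats^k\mid w(x)\in L\text{ and }\Pi(w(x))\in S}\]
is effectively semilinear. For each of its linear sets
$c+\nats p_1+\dots+\nats p_h$, put into $T$ the words $w(c+\sum_jq_jp_j)$ with
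$0\leq q_j<D^k$ for all $j$.

Let $f$ vanish on $T$. The Kronecker product
$M(x)=\varphi(w_1)^{x_1}\otimes\dots\otimes\varphi(w_k)^{x_k}$ is a matrix of
order $D^k$, and $f(w(x))$ is a fixed $R$-linear function of it. Moreover,
\[M\Bigl(c+\sum_jq_jp_j\Bigr)=M(c)\,M(p_1)^{q_1}\cdots M(p_h)^{q_h}\enspace.\]
By the Cayley--Hamilton theorem, every power of $M(p_j)$ is an $R$-linear
combination of the powers with exponent below $D^k$. So $f(w(x))=0$ for all
$x\in E$, and Cor.~\ref{cor:support} completes the proof.
\qed
\end{proof}

\subsection{Recursive Affine Programs}

An \emph{affine program} has $n$ variables ranging over a commutative ring $R$,
for instance $\mathbb{Q}$ or the machine integers $\integers/2^{32}\integers$.
Each letter of $\Sigma$ is an instruction that applies an affine map to $R^n$.
Branching is nondeterministic, and the valid paths form a language $L$. For
recursive procedures $L$ is context-free, and we allow any multiple
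context-free $L$. Given an initial valuation and a polynomial $P$ of degree at
most $e$, a path \emph{violates} the assertion $P=0$ if $P$ is non-zero at the
valuation the path reaches.

\begin{corollary}\label{cor:programs}
From $L$, $n$ and $e$ one can compute an elementary bounded language $B$ with
the following property. For every choice of $R$, of the affine maps, of the
initial valuation and of $P$, and for every violating path $w\in L$, there is a
violating path $w'\in L\cap B$ with $\Pi(w')=\Pi(w)$. Given also a semilinear
set $S$, one can compute a finite subset of $L\cap\Pi^{-1}(S)$ that, for every
such choice, contains a violating path whenever $L\cap\Pi^{-1}(S)$ does.
\end{corollary}
\begin{proof}
We use the linearization of M\"uller-Olm and Seidl \cite{MS04}. An affine
instruction acts linearly on the vector of the values of the $D=\binom{n+e}{e}$
monomials of degree at most $e$, and $P$ is a linear function of this vector.
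The violating paths are therefore the words of $L$ in the support of a weighted
automaton with $D$ states. Apply Cor.~\ref{cor:support} and
Prop.~\ref{prop:tests}.
\qed
\end{proof}

The iterative method of \cite{GMM} removes one bounded subset after another
until a given path is reached. It applies to a wider range of properties, but
it need not stop on a correct program. For the assertions of
Cor.~\ref{cor:programs}, one bounded subset suffices both to find a violation
and to certify that there is none.

\end{document}
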